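# Positive Semidefinite Sketches Need Exponential Size to Match Weighted Minwise Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based sketches such as Weighted MinHash estimate inner products more accurately than linear sketches when two vectors share few non-zero positions. Linear sketches keep one advantage: their matrix of pairwise estimates is always positive semidefinite (PSD). We ask what it costs to have both properties. At a small constant failure probability, the optimal size of a PSD sketch with the Weighted MinHash guarantee is $\exp(\Theta(1/\sqrt\epsilon))$, compared with $O(1/\epsilon^2)$ samples without the PSD requirement. This follows from a tight dichotomy. Every PSD sketch of size $m$ either has worst-case error $\Omega(1/\log^2 m)$, or has error $\Omega(1/\sqrt m)$ on vectors with disjoint supports, which is no better than Johnson-Lindenstrauss projection. In contrast, a difference of two sparse dot products achieves the guarantee with $O(1/\epsilon^2)$ non-zeros.

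## 1 Introduction

An inner product sketch compresses vectors $a,b\in\mathbb R^n$ separately, using a shared random seed, into summaries $\mathcal S(a)$ and $\mathcal S(b)$. An estimator then returns a number $K(a,b)=\mathcal F(\mathcal S(a),\mathcal S(b))$ that should be close to $\langle a,b\rangle$.

Often we sketch many vectors $a_1,\dots,a_N$ and use the matrix $(K(a_i,a_j))_{i,j}$ in place of their Gram matrix. We call a method **PSD** if this matrix is always symmetric and positive semidefinite. Equivalently, for every seed there is a map $\Phi$ into a Hilbert space with $K(a,b)=\langle\Phi(a),\Phi(b)\rangle$. The map may be non-linear, and its dimension may be exponential in the length of the sketch.

**What was Previously Known?** The classical methods are linear, and they are PSD by construction.

**Fact 1** (Linear Sketching [AMS99, AV06]). *There is a random matrix $\Pi$ with $O(\log(1/\delta)/\epsilon^2)$ rows such that, for any $a,b$, with probability at least $1-\delta$ we have $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\epsilon\|a\|\|b\|$.*

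Bessa et al. obtained a smaller error by coordinated sampling. Let $\mathcal I$ be the intersection of the supports of $a$ and $b$, let $a_{\mathcal I},b_{\mathcal I}$ be the restrictions to $\mathcal I$, and define
$$B(a,b)=\max\big(\|a_{\mathcal I}\|\|b\|,\ \|a\|\|b_{\mathcal I}\|\big)\le\|a\|\|b\|.$$

**Fact 2** (Weighted MinHash [BDF+23]). *There is a sketch with $O(\log(1/\delta)/\epsilon^2)$ samples such that, for any $a,b$, with probability at least $1-\delta$,*
$$|K(a,b)-\langle a,b\rangle|\le\epsilon\,B(a,b).\tag{1}$$

Threshold and Priority Sampling [DFM+24] are faster, and they give unbiased estimates with variance $O(B(a,b)^2/k)$ from $k$ samples.

These sampling estimators give up positive semidefiniteness. For unit vectors, Weighted MinHash gives a matched sample the weight $a_ib_i/\min(a_i^2,b_i^2)$. This is $1$ when $a_i=b_i$ and larger when $a_i>b_i>0$, the reverse of what Cauchy-Schwarz allows. One might expect a different weighting, or a different sketch, to repair this cheaply.

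| Method | Error | PSD | Size |
|---|---|---|---|
| Linear sketching | $\epsilon\lVert a\rVert\lVert b\rVert$ | Yes | $O(1/\epsilon^2)$ |
| Coordinated sampling [BDF+23, DFM+24] | $\epsilon B(a,b)$ | No | $O(1/\epsilon^2)$ samples |
| **Best PSD method (Theorems 3 and 4)** | $\epsilon B(a,b)$ | Yes | $\exp(\Theta(1/\sqrt\epsilon))$ |
| **Difference of dot products (Theorem 5)** | $\epsilon B(a,b)$ | No | $O(1/\epsilon^2)$ expected non-zeros |

*Table 1: Guarantees at a small constant failure probability, for large $n$.*

### 1.1 Our Contributions

We show that no cheap repair exists. Say that a PSD method has **size $m$** if, for every seed, the range of $\Phi$ lies in a union of $2^m$ linear subspaces, each of dimension at most $m$. This covers every $m$-bit sketch with any PSD estimator, even if the exact norm is also stored as a scale factor. It also covers every map into $\mathbb R^m$ with the dot product as estimator, at unlimited precision.

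**Theorem 3** (Main Result). *There are absolute constants $c,C,\delta_0>0$ such that the following holds for $m\ge2$ and $n\ge m^C$. Consider a PSD method of size $m$ such that, for any unit vectors $a,b\in\mathbb R^n$:*

1. *$|K(a,b)-\langle a,b\rangle|\le\epsilon$ with probability at least $1-\delta_0$.*
2. *If $a$ and $b$ have disjoint supports, then $|K(a,b)|\le\sigma$ with probability at least $1-\delta_0$.*

*Then*
$$\epsilon\ge\frac{c}{\ln^2m}\qquad\text{or}\qquad\sigma\ge\frac{c}{\sqrt m}.$$

Disjoint supports are the case where sampling gains the most over Fact 1. The theorem says that a PSD method with worst-case error $o(1/\log^2m)$ gains at most a constant factor there.

Both alternatives are tight. Fact 1 gives $\epsilon=\sigma=O(1/\sqrt m)$, and our second result gives $\epsilon=O(1/\log^2m)$ with $\sigma=0$.

**Theorem 4** (Matching PSD Sketch). *For $\epsilon,\delta\in(0,1)$ and any $n$, there is a random map $\Phi:\mathbb R^n\to\mathbb R^m$ (Algorithm 1) with $m=\exp(O(1/\sqrt\epsilon))/\delta^3$ such that, for any $a,b$, the estimate $\langle\Phi(a),\Phi(b)\rangle$ satisfies (1) with probability at least $1-\delta$.*

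Guarantee (1) implies the hypotheses of Theorem 3 with $\sigma=0$. For any fixed $\delta\le\delta_0$, a PSD method satisfying (1) therefore needs size $\min(n^{\Omega(1)},\exp(\Omega(1/\sqrt\epsilon)))$. For large $n$, **the optimal size is $\exp(\Theta(1/\sqrt\epsilon))$**.

The blowup disappears if the estimator may use one minus sign.

**Theorem 5** (Difference of Dot Products). *For any $k>0$ there are random maps $\Phi_+,\Phi_-$, each with at most $k$ non-zero coordinates in expectation, such that*
$$\langle\Phi_+(a),\Phi_+(b)\rangle-\langle\Phi_-(a),\Phi_-(b)\rangle$$
*has mean $\langle a,b\rangle$ and variance at most $2B(a,b)^2/k$.*

This is the variance bound of Threshold Sampling [DFM+24], including the constant.

We have not optimized the constants in Theorem 3. In particular $\delta_0$ is very small, and the median trick cannot enlarge it, because medians do not preserve positive semidefiniteness. We also do not determine the best dependence on $\delta$ in Theorem 4.

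### 1.2 Motivating Application: Covariance and Kernel Matrices

In dataset search, sketches estimate inner products between columns of tables that have never been joined [BDF+23]. A natural next step is to regress one column on several others by minimizing $w^TGw-2h^Tw$, where $G$ and $h$ hold the estimates. If $G$ has a negative eigenvalue, this objective is unbounded below. Kernel methods and Gaussian processes need a PSD matrix for similar reasons.

One can project a given $G$ onto the PSD cone, but the estimate for a pair then depends on the other columns. Theorem 3 shows that such a correction cannot be built into small, independently computed sketches that satisfy (1).

Retrieval systems have a weaker requirement: the score must be a dot product, but queries and stored items may be encoded differently. Theorem 5 provides this. We store $(\Phi_+(a),\Phi_-(a))$ and query with $(\Phi_+(b),-\Phi_-(b))$.

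### 1.3 Paper Roadmap

Section 2 discusses related work. Section 3 gives a short lower bound for binary vectors under a stronger error guarantee. Section 4 presents the hard instance behind Theorem 3, and Section 5 proves Theorems 4 and 5. The lower bounds are proved in Appendix A.

## 2 Related Work

**Inner Product Sketching.** The closest work is [BDF+23], together with its refinement [DFM+24] and its extension to matrix products [DFLM25]. Known lower bounds for set intersection [PSW14] and for compressing inner products [AK17] allow arbitrary estimators and are polynomial in $1/\epsilon$. We are not aware of an earlier separation between PSD and general estimators for this problem.

**Feature Maps from MinHash.** The usual MinHash estimate of *Jaccard similarity* is PSD, vanishes on disjoint sets, and has error $O(1/\sqrt k)$ with $k$ samples. So the analogue of Theorem 3 is false for that similarity. Feature maps for Jaccard and related similarities appear in [LSMK11, TBSH23, Tri26]. Neyshabur and Srebro [NS15] compare symmetric and asymmetric maps for inner product search, in the different setting of locality sensitive hashing.

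**Approximately Linear Maps.** The telescoping argument in our warmup is familiar from the theory of quasi-linear maps [KP79]. Lemma 1 is a linearity test in the tradition of [BLR93]. Its Hermite calculation is of the kind used in [KM13], and approximate tests over the reals are studied in [ABF+23]. We prove the version we need, which is vector-valued, tolerates outliers, and has no dependence on dimension.

**Embezzlement.** Our hard instance and our PSD sketch both use a vector that barely changes when its entries are split in two. This is the idea behind the embezzling states of van Dam and Hayden [vDH03], which Dinur, Steurer and Vidick [DSV13] combined with correlated sampling. The sine profile that achieves inverse-square-logarithmic error is due to Harrow and Shor; see [LTW13, LW14]. We borrow that profile.

## 3 Warmup: Binary Vectors

**Notation.** We write $e_i$ for a standard basis vector and $[n]=\{1,\dots,n\}$. For a matrix, $s_j(\cdot)$ is the $j$th largest singular value, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the Frobenius and trace norms. All maps are assumed measurable.

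**Accurate PSD sketches are almost linear.** Suppose $\Phi$ preserves the inner products among $a_1,\dots,a_r$ up to error $\epsilon\|a_i\|\|a_j\|$. Expanding the square gives
$$\Big\|\sum_jc_j\Phi(a_j)\Big\|^2\le\Big\|\sum_jc_ja_j\Big\|^2+\epsilon\Big(\sum_j|c_j|\|a_j\|\Big)^2.\tag{2}$$
So $\Phi(a+b)$ is close to $\Phi(a)+\Phi(b)$, with relative error $O(\sqrt\epsilon)$. We can afford this error at each of about $1/\sqrt\epsilon$ levels of a binary tree. If the leaves have orthogonal images, the sketch of the root then reveals most of them.

**Theorem 6** (Intermediate Result). *Let $W\ge1$ be an integer with $\epsilon W^2\le1/260$, and let $n\ge2^{W+1}$. Suppose a PSD method with $m$-bit sketches satisfies $\mathbb E|K(a,b)-\langle a,b\rangle|\le\epsilon B(a,b)$ for all $a,b\in\{0,1\}^n$. Then $m\ge2^{W-1}$.*

The proof is in Appendix A.1. This already rules out a small PSD sketch with the variance guarantee of [DFM+24].

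**Why binary vectors are not enough.** If we only ask for (1) with failure probability $\delta$, binary vectors do have small PSD sketches. Cut the axis of log support sizes into randomly shifted intervals of length $W=O(\ln(2/\epsilon)/\delta)$. For the interval $[\ln N,\ln N+W)$, sample coordinates with a shared hash at rate $\pi=\min(1,k/N)$ and scale them by $\pi^{-1/2}$. Map different intervals to orthogonal spaces.

If two support sizes differ by a factor above $1/\epsilon^2$, the answer $0$ satisfies (1). Otherwise they share an interval with probability at least $1-\delta/2$. Within an interval the estimate is unbiased with variance at most $B(a,b)^2/k$. Taking $k=2/(\epsilon^2\delta)$ gives $(2/\epsilon)^{O(1/\delta)}$ expected samples.

This sketch places its failures at a few scales. To prove Theorem 3 we need weighted vectors that occupy all scales at once.

## 4 Main Result: The Lower Bound

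**The Hard Instance.** Fix an integer $W\ge2$, and set $\eta=1/W$ and $d=2^W-1$. Define
$$\alpha_\ell=\sqrt{2/W}\,\sin(\pi\ell/W),\qquad w_j=2^{-\ell/2}\alpha_\ell\quad\text{for }2^\ell\le j<2^{\ell+1},\ 0\le\ell<W.$$
Then $\alpha_0=\alpha_W=0$, $\sum_jw_j^2=1$, and $\sum_jw_j^4\le4\eta^2$. For positions $p\in[n]^d$ and coefficients $x\in\mathbb R^d$, let
$$X_p(x)=\sum_{j=1}^dw_jx_je_{p_j}.$$
From now on $p,q$ are uniform in $[n]^d$ and $x,y$ are standard Gaussian vectors, all independent.

Define the *interleaving* $x*y$ by $(x*y)_{2j}=x_j$ and $(x*y)_{2j+1}=y_j$ for $1\le j<2^{W-1}$, and $(x*y)_1=x_d$. Define $p*q$ in the same way. Then $(p*q,x*y)$ has the same distribution as $(p,x)$. When the $2d$ positions in $p$ and $q$ are distinct, comparing coefficients gives
$$\mathbb E_{x,y}\Big\|X_{p*q}(x*y)-\frac{X_p(x)+X_q(y)}{\sqrt2}\Big\|^2=\sum_{\ell=0}^{W-1}(\alpha_{\ell+1}-\alpha_\ell)^2\le2\pi^2\eta^2.\tag{3}$$
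So the normalized sum of two disjoint draws is close to a single draw. This one relation replaces the whole tree from the warmup, which is why a constant failure probability suffices.

**A Spectral Potential.** For a PSD matrix $M$ with eigenvalues $\lambda_j$, and for $\mu>0$, let
$$\phi_\mu(M)=\sum_j\frac{\mu\lambda_j}{\mu+\lambda_j}.$$
This is $\mu$ times the effective dimension of $M$ at scale $\mu$. It satisfies
$$\phi_\mu(2M)=2\phi_{\mu/2}(M),\qquad|\phi_\mu(M)-\phi_\mu(M')|\le\|M-M'\|_{\rm tr}.\tag{4}$$
The second property follows from Lidskii's inequality, since each summand is 1-Lipschitz in $\lambda_j$.

**Outline of the Analysis.** The full proof is in Appendix A.2. It has four parts.

First, if $\epsilon\le\eta^2$, then $\Phi(X_p(x))$ is usually within $O(\eta)$ of a linear function $L_px$. Let $M_p=L_pL_p^T$.

Second, $\phi_\mu(M_p)$ is concentrated around a value $f(\mu)$ that does not depend on $p$. We prove this by exchanging a random half of the positions of two draws.

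Third, because the sketch is small, $f$ increases by a constant over $O(\log m)$ doublings of $\mu$. So $f(\mu)-f(\mu/2)=\Omega(1/\log m)$ for some $\mu$. When $W$ is a large multiple of $\log m$, this gap dominates all the $O(\eta)$ errors.

Fourth, (3) and (4) give $\phi_\mu(M_p+M_q)\approx2f(\mu/2)$. If $L_p$ and $L_q$ had orthogonal ranges, we would get $2f(\mu)$ instead. So $L_p^TL_q$ is large, and we show that the non-linear remainder cannot cancel its contribution to the estimate.

## 5 Matching Sketches

Both sketches use the seed to generate, for each $i\in[n]$, an independent rate-1 Poisson process on $(0,\infty)$, as in fast implementations of Weighted MinHash [Chr20]. For a unit vector $a$ with $a_i\ne0$, the *rank* of a point $(i,u)$ is $r=u/a_i^2$. The number of points of rank at most $R$ is Poisson with mean $R$.

We use Campbell's formulas: the sum of $h(i,u)$ over all points has mean $\sum_i\int h\,du$ and variance $\sum_i\int h^2\,du$. General vectors are normalized before sketching and rescaled afterwards, so we analyze unit vectors $a,b$ and write $B=B(a,b)\le1$.

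**A PSD Sketch.** Let $g(t)=\sqrt{2/W}\sin(\pi t/W)$ on $[0,W]$, and let $g=0$ elsewhere. Then $\int g^2=1$ and $\int(g')^2=\pi^2/W^2$.

> **Algorithm 1: Windowed Sampling**
>
> **Input:** Unit vector $a$, parameters $W,k,m$, random seed.
>
> 1. Use the seed to generate the Poisson points and an independent uniform bucket in $[m]$ for each point.
> 2. Initialize $\Phi(a)=0\in\mathbb R^m$.
> 3. For each point $(i,u)$ with rank $r\in[k,ke^W]$, add $\operatorname{sign}(a_i)\,g(\ln(r/k))/\sqrt r$ to its bucket.
> 4. Return $\Phi(a)$.

*Proof of Theorem 4.* Set $W=9/\sqrt\epsilon$, $k=2/(\epsilon^2\delta)$, and $m=\lceil4k^2e^{2W}/\delta\rceil$. The number of points used by $a$ or $b$ is Poisson with mean at most $2ke^W$. Two of them share a bucket with probability at most $2k^2e^{2W}/m\le\delta/2$. Otherwise the estimate equals
$$Y=\sum_{(i,u):\,i\in\mathcal I}\frac{a_ib_i}{u}\,g\Big(\ln\frac u{ka_i^2}\Big)\,g\Big(\ln\frac u{kb_i^2}\Big).$$

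Let $\rho(t)=\int g(v)g(v+t)\,dv$. Substituting $v=\ln u$ gives $\mathbb EY=\sum_{i\in\mathcal I}a_ib_i\,\rho(2\ln|a_i/b_i|)$. Moreover,
$$0\le1-\rho(t)=\frac12\int\big(g(v+t)-g(v)\big)^2dv\le\frac{\pi^2t^2}{2W^2}.$$
The geometric mean is at most the logarithmic mean, so $|a_ib_i|\ln^2|a_i/b_i|\le(|a_i|-|b_i|)^2$. Hence
$$|\mathbb EY-\langle a,b\rangle|\le\frac{2\pi^2}{W^2}\sum_{i\in\mathcal I}(a_i^2+b_i^2)\le\frac{4\pi^2B^2}{W^2}\le\frac{\epsilon B}2.$$

Every term of $Y$ has magnitude at most $2/(Wk)$, and the expected sum of these magnitudes is at most $\sum_i|a_ib_i|\le B^2$. So $\operatorname{Var}Y\le2B^2/(Wk)$. By Chebyshev's inequality, $|Y-\mathbb EY|>\epsilon B/2$ with probability at most $8/(Wk\epsilon^2)\le\delta/2$. ∎

**Allowing a Minus Sign.** Without the PSD constraint, the product rule gives an unbiased estimator.

*Proof of Theorem 5.* Use one coordinate for each point $(i,u)$. If the point has rank $r\le k$, set
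$$\Phi_\pm(a)_{(i,u)}=\frac1{\sqrt2}\Big(a_i\big(1-\tfrac rk\big)\pm\frac1{ka_i}\Big),$$
and otherwise set both values to $0$. Fix $i\in\mathcal I$, and let $P=ka_i^2$ and $Q=kb_i^2$. A point with $u\le\min(P,Q)$ contributes $a_ib_i\,\omega(u)$ to the estimate, where
$$\omega(u)=\frac{1-u/Q}{P}+\frac{1-u/P}{Q}=-\frac{d}{du}\Big[\big(1-\tfrac uP\big)\big(1-\tfrac uQ\big)\Big].$$
All other points contribute $0$. On $[0,\min(P,Q)]$ we have $\int\omega=1$, so the estimate is unbiased. Since $0\le\omega\le1/P+1/Q$, its variance is at most $\sum_{i\in\mathcal I}(a_i^2+b_i^2)/k\le2B^2/k$. ∎

As in Algorithm 1, the points can be hashed to $O(k^2/\delta)$ buckets. This changes the estimate with probability at most $\delta$.

## References

- [ABF+23] V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, Y. Yoshida. Low degree testing over the reals. SODA 2023.
- [AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.
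- [AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
- [AV06] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. Machine Learning, 2006.
- [BDF+23] A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos, H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. PODS 2023. arXiv:2301.05811.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.
- [Chr20] T. Christiani. DartMinHash: fast sketching for weighted sets. Preprint, 2020.
- [DFLM25] M. Daliri, J. Freire, D. Li, C. Musco. Matrix product sketching via coordinated sampling. arXiv:2501.17836.
- [DFM+24] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. PVLDB, 2024. arXiv:2309.16157.
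- [DSV13] I. Dinur, D. Steurer, T. Vidick. A parallel repetition theorem for entangled projection games. arXiv:1310.4113.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- [KM13] S. Khot, D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. SIAM J. Comput., 2013.
- [KP79] N. Kalton, N. Peck. Twisted sums of sequence spaces and the three space problem. Trans. AMS, 1979.
- [LSMK11] P. Li, A. Shrivastava, J. Moore, A. C. König. Hashing algorithms for large-scale learning. NIPS 2011.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LTW13] D. Leung, B. Toner, J. Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. Chicago J. Theor. Comput. Sci., 2013.
- [LW14] D. Leung, B. Wang. Characteristics of universal embezzling families. arXiv:1311.6842.
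- [NS15] B. Neyshabur, N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML 2015.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [PSW14] R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS 2014.
- [TBSH23] A. Tripp, S. Bacallado, S. Singh, J. M. Hernández-Lobato. Tanimoto random features for scalable molecular machine learning. NeurIPS 2023.
- [Tri26] A. Tripp. fpsketch: GPU-friendly min-max Tanimoto similarity for count fingerprints. arXiv:2612.15163.
- [vDH03] W. van Dam, P. Hayden. Universal entanglement transformations without communication. Phys. Rev. A, 2003.

## A Additional Proofs

### A.1 Analysis for Binary Vectors

*Proof of Theorem 6.* Let $N=2^W$. Independent uniform signs $z_1,\dots,z_N$ select one coordinate from each pair $\{2j-1,2j\}$, with $z_j=1$ selecting $2j$. Place the pairs at the leaves of a complete binary tree, and let $a_v$ be the indicator vector of the selected coordinates below node $v$.

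For a node $v$ with $t$ leaves and children $v',v''$, put $D_v=\Phi(a_v)-\Phi(a_{v'})-\Phi(a_{v''})$. Expanding as in (2) and taking expectations gives $\mathbb E\|D_v\|^2\le\epsilon(1+\sqrt2)^2t\le6\epsilon t$.

Let a bar denote subtraction of the mean over $z$, with the seed fixed. Given the seed, the vectors $\bar D_v$ on one level are independent with mean zero. Their sum therefore has expected squared norm at most $6\epsilon N$. Telescoping over the $W$ levels,
$$\bar\Phi(a_{\rm root})=\sum_{j=1}^Nz_jh_j+R,\qquad h_j=\frac{\Phi(e_{2j})-\Phi(e_{2j-1})}2,\qquad\mathbb E\|R\|^2\le6\epsilon W^2N.$$

Since $B=0$ on disjoint vectors, the $\Phi(e_i)$ are almost surely pairwise orthogonal, and so are the $h_j$. Also $\mathbb E\big|\|h_j\|^2-\frac12\big|\le\epsilon/2$, so $\Pr[\|h_j\|<1/2]\le2\epsilon$.

Given the seed and the sketch of $a_{\rm root}$, guess that $z_j$ is the sign of $\langle\bar\Phi(a_{\rm root}),h_j\rangle$. If $\|h_j\|\ge1/2$, a wrong guess requires $R$ to have a component of length at least $1/2$ along $h_j$. By Bessel's inequality there are at most $4\|R\|^2$ such indices. So the expected fraction of wrong guesses is at most $2\epsilon+24\epsilon W^2\le0.1$. Fano's inequality gives $m\ge(1-H_2(0.1))N\ge N/2$, where $H_2$ is the binary entropy. ∎

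### A.2 Analysis for General Vectors

We use two standard consequences of Gaussian hypercontractivity [OD14, Chapters 9 and 11].

**(H1)** If $z=(x+y)/\sqrt2$ and $\Pr[x\in\mathcal A]=\gamma$, then $\Pr[x\in\mathcal A,\ z\in\mathcal A]\le\gamma^{2/(1+1/\sqrt2)}\le\gamma^{7/6}$.

**(H2)** A polynomial $Q$ of degree at most 2 in Gaussian variables has $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By the Paley-Zygmund inequality, $\Pr[|Q|>t]<1/144$ then implies $\mathbb EQ^2\le4t^2$.

**From Approximate to Exact Linearity.** For $F:\mathbb R^d\to\mathbb R^D$, let $z=(x+y)/\sqrt2$ and define the defect $\partial F=F(z)-(F(x)+F(y))/\sqrt2$.

**Lemma 1.** *There is an absolute constant $\beta_0>0$ such that the following holds for $0<\beta\le\beta_0$ and $\tau>0$. If $\Pr[\|\partial F\|>\tau]\le\beta/2$, then some matrix $L$ satisfies $\Pr[\|F(x)-Lx\|>\tau/\sqrt\beta]\le\beta$.*

*Proof.* Let $G$ be square integrable, with Hermite components $G_k$ of degree $k$. The defects $\partial G_k$ are mutually orthogonal. We have $\mathbb E\|\partial G_k\|^2=c_k\mathbb E\|G_k\|^2$, where $c_0=(\sqrt2-1)^2$ and $c_k=2-2^{(3-k)/2}$ for $k\ge1$. Since $c_k\ge1/6$ for $k\ne1$, the linear part $G_1$ satisfies
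$$\mathbb E\|G-G_1\|^2\le6\,\mathbb E\|\partial G\|^2.\tag{5}$$

Call $t$ *feasible* if some $L$ has $\Pr[\|F(x)-Lx\|>t]\le\beta$. Every large enough $t$ is feasible. So it suffices to show that if $t\ge\tau/\sqrt\beta$ is feasible, then so is $t/2$.

Given such $t$ and $L$, let $G(x)=F(x)-Lx$ when this has norm at most $t$, and let $G(x)=0$ otherwise. Unless one of $x,y,z$ is truncated, $\partial G=\partial F$. Thus $\|\partial G\|\le\tau$ except with probability $3.5\beta$, and always $\|\partial G\|\le(1+\sqrt2)t$. This gives $\mathbb E\|\partial G\|^2\le22\beta t^2$. Set $L'=L+G_1$. By (5) and Markov's inequality, the set
$$\mathcal A=\{x:\|F(x)-L'x\|>t/4\}$$
has probability at most $\beta+16\cdot132\beta=2113\beta$.

If $\beta_0\le1/64$, then $\tau\le t/8$. When $\|\partial F\|\le\tau$ and $x,y\notin\mathcal A$, we get $\|F(z)-L'z\|\le t/8+\sqrt2\,t/4<t/2$. So $\|F(z)-L'z\|>t/2$ requires either that $\|\partial F\|>\tau$, or that $z$ and one of $x,y$ both lie in $\mathcal A$. By (H1) this has probability at most $\beta/2+2(2113\beta)^{7/6}$, which is at most $\beta$ when $\beta_0$ is small. ∎

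**Properties of the Potential.** The next lemma is where the size of the sketch enters.

**Lemma 2.** *Suppose that, with probability at least $1/2$, the vector $Lx$ is within distance $t$ of a fixed union of $2^m$ subspaces of dimension at most $m$. Then $\phi_\mu(LL^T)\le t^2+4m\mu$ for every $\mu>0$.*

*Proof.* Let $M=LL^T$. For one of the subspaces, the projection $P$ onto its orthogonal complement has $\Pr[\|PLx\|\le t]\ge2^{-m-1}$. Therefore
$$2^{-m-1}e^{-t^2/(2\mu)}\le\mathbb E\,e^{-\|PLx\|^2/(2\mu)}=\det(I+PMP/\mu)^{-1/2}.$$
Since $r/(1+r)\le\ln(1+r)$, we get $\phi_\mu(PMP)\le t^2+2(m+1)\mu\ln2$. Eigenvalue interlacing gives $\phi_\mu(M)\le\phi_\mu(PMP)+m\mu$, and the claim follows. ∎

For a matrix $Z$, define $\nu_\mu(Z)^2=\sum_j\min(s_j(Z)^2,\mu^2)$. This quantity controls how far the potential is from being additive.

**Lemma 3.** *Let $L,L'\in\mathbb R^{D\times d}$, $M=LL^T$, and $M'=L'L'^T$. Then*
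$$\phi_\mu(M)+\phi_\mu(M')-\phi_\mu(M+M')\le\frac2\mu\,\nu_\mu(L^TL')^2.$$

*Proof.* Write the Gram matrix of the columns of $[L\ \ L']$ as $J+E$, where $J$ is block diagonal and $E$ has off-diagonal blocks $L^TL'$ and $L'^TL$. Its non-zero eigenvalues are those of $M+M'$. Put $R=(J+\mu I)^{-1}$ and $R'=(J+E+\mu I)^{-1}$. The left side of the lemma equals $\mu^2\operatorname{tr}(R'-R)$.

The resolvent identity gives
$$R'-R+RER=RER'ER=:Y\succeq0.$$
Since $R$ is block diagonal, $\operatorname{tr}(RER)=0$. So the left side equals $\mu^2\operatorname{tr}Y$.

We bound the eigenvalues of $Y$ in two ways. From $0\preceq R,R'\preceq I/\mu$ we get $s_j(Y)\le s_j(E)^2/\mu^3$. Also, $J-E$ is the Gram matrix of $[L\ \ {-L'}]$, so $E\preceq J$ and $RER\preceq R$. Hence $Y\preceq R'\preceq I/\mu$. Together these give $\mu^2\operatorname{tr}Y\le\nu_\mu(E)^2/\mu$. The singular values of $E$ are those of $L^TL'$, each repeated twice. ∎

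**Ruling Out Cancellation.** The non-linear remainder in our estimate can be much larger than $1/\sqrt m$. However, it is an inner product of two short vectors, and such a term cannot usually cancel a Gaussian bilinear form.

**Lemma 4.** *Let $Z\in\mathbb R^{d\times d}$ and $\nu=\nu_\mu(Z)>0$. Let $U,V$ be maps into a Euclidean space with $\|U(x)\|\le1$ and $\|V(y)\|\le\tau$ everywhere. If $\nu^2\ge700\tau\mu$, then*
$$\Pr\big[\,|x^TZy+\langle U(x),V(y)\rangle|\ge10^{-4}\nu\,\big]\ge10^{-4}.$$

*Proof.* Let $N=\lceil\nu^2/(32\mu^2)\rceil$, and let $Y$ have independent standard Gaussian columns $y_1,\dots,y_N$. Obtain $Z'$ from $Z$ by clipping its singular values at $\mu$, so that $\|Z'\|_F=\nu$ and $Z^TZ\succeq Z'^TZ'$. Let $\theta=\min_{\|t\|=1}\|Z'Yt\|$.

Since $\mathbb E\|Z'y\|^4\le3\nu^4$, Hölder's inequality gives $\mathbb E\|Z'y\|\ge\nu/\sqrt3$. If $N=1$, this bounds $\mathbb E\theta$ directly. If $N>1$, then $N\le\nu^2/(16\mu^2)$, and we use Gordon's inequality [Gor85; LT91, Section 3.3]:
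$$\mathbb E\theta\ge\mathbb E\|Z'y\|-s_1(Z')\sqrt N.$$
In both cases $\mathbb E\theta\ge\nu/4$. As $\mathbb E\theta^2\le\nu^2$, the Paley-Zygmund inequality gives $\Pr[\theta\ge\nu/8]\ge1/64$.

Fix $Y$ with $\theta\ge\nu/8$. The Gaussian vector $(x^TZy_j)_{j\le N}$ has covariance at least $(\nu/8)^2I$. It is therefore distributed as $\nu g/8+h$, where $g$ is standard Gaussian and independent of $h$. Let $\psi(t)=\min(|t|,\nu)$. For every real $t$,
$$\mathbb E\,\psi(\nu g_j/8+t)\ge\frac\nu8\Pr[|g_j|\ge1]\ge\frac\nu{26}.$$

Condition on $h$, and let $\xi_j$ be independent uniform signs. We apply symmetrization and then the contraction principle [LT91, Chapter 4]. The latter states that $\mathbb E\sup_{t\in\mathcal T}\sum_j\xi_j\psi_j(t_j)\le\mathbb E\sup_{t\in\mathcal T}\sum_j\xi_jt_j$ for bounded $\mathcal T\subset\mathbb R^N$ and 1-Lipschitz $\psi_j$. We obtain
$$\begin{aligned}\mathbb E_g\inf_{\|u\|\le1}\frac1N\sum_j\psi\big(\nu g_j/8+h_j+\langle u,V(y_j)\rangle\big)&\ge\frac\nu{26}-\frac2N\,\mathbb E\Big\|\sum_j\xi_jV(y_j)\Big\|\\&\ge\frac\nu{26}-\frac{2\tau}{\sqrt N}\ \ge\ \frac\nu{26}-\frac{12\tau\mu}\nu\ \ge\ \frac\nu{50}.\end{aligned}$$

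The infimum includes the choice $u=U(x)$. Averaging over $h$ and $Y$, and using $\psi\ge0$, gives
$$\mathbb E\,\psi\big(x^TZy+\langle U(x),V(y)\rangle\big)\ge\nu/3200.$$
If the lemma failed, this expectation would be at most $2\cdot10^{-4}\nu$, which is smaller. ∎

**Putting everything together.**

*Proof of Theorem 3.* Write $\delta$ for the failure probability in the hypotheses. Let $T=\lceil\log_2(16m)\rceil$ and $W=\Lambda T$ for a large integer $\Lambda$, and use the instance from Section 4. We assume $n\ge2d^2/\delta$, which follows from $n\ge m^C$ once $\delta$ and $\Lambda$ are fixed. If $\epsilon>\eta^2$, the first alternative of the theorem holds. So assume $\epsilon\le\eta^2$.

For non-unit vectors, redefine $\Phi(a)=\|a\|\Phi(a/\|a\|)$ and $\Phi(0)=0$. This preserves the size, and both error bounds now scale with $\|a\|\|b\|$.

*Conventions.* Below, $O(\cdot)$ hides constants that depend only on $\delta$. An event is *likely* if it fails with probability at most $\kappa(\delta)$, for some positive function $\kappa$ of $\delta$ alone that tends to $0$ with $\delta$. An intersection of boundedly many likely events is likely. By Markov's inequality, if we condition on some of the random variables, then with probability at least $1-\sqrt\kappa$ the conditional failure probability is at most $\sqrt\kappa$.

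We use these rules a bounded number of times. We first fix $\delta=\delta_0$ so that all the resulting failure probabilities lie below the absolute thresholds required. We then choose $\Lambda$ large in terms of $\delta_0$.

**Step 1: Fixing the seed.** Let $F_p(x)=\Phi(X_p(x))$. Let $S\subseteq[d]$ be an independent uniform subset. Obtain $p^S,q^S$ from $p,q$ by exchanging their entries at the indices in $S$, and obtain $x^S,y^S$ likewise. The exchanged variables have the same joint distribution as the originals, and
$$X_{p^S}(x^S)+X_{q^S}(y^S)=X_p(x)+X_q(y).$$

With probability at least $1-\delta$, the positions in $p,q$ are distinct. In that case $\|X_p(x)\|^2$ has mean $1$ and variance at most $8\eta^2$. Chebyshev's inequality, the hypotheses, (2), and Markov's inequality applied to (3) now show that the following events are likely:

- (E1) $\|F_p(x)\|=1\pm O(\eta)$.
- (E2) $\|\partial F_p\|=O(\eta)$.
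- (E3) $\|F_p(x)+F_q(y)-F_{p^S}(x^S)-F_{q^S}(y^S)\|=O(\eta)$.
- (E4) $\|F_{p*q}(x*y)-(F_p(x)+F_q(y))/\sqrt2\|=O(\eta)$.
- (E5) $|\langle F_p(x),F_q(y)\rangle|=O(\sigma)$.

Fix a seed for which they all remain likely. The range of $\Phi$ now lies in a fixed finite-dimensional space.

**Step 2: Passing to matrices.** Let $\kappa=\kappa(\delta)$ bound the failure probability of (E2). Lemma 1 applies with $\beta=2\sqrt\kappa$ to all but a $\sqrt\kappa$ fraction of the $p$, and gives matrices $L_p$. Set $L_p=0$ for the remaining $p$. It is then likely that
$$\|F_p(x)-L_px\|=O(\eta).\tag{6}$$
The pairs $(q,y)$, $(p^S,x^S)$, $(q^S,y^S)$ and $(p*q,x*y)$ are all distributed as $(p,x)$. So (E1), (E3) and (E4) remain likely when each $F$ is replaced by the corresponding $L$.

Let $M_p=L_pL_p^T$. The polynomial $Q=\|L_px\|^2-1$ has $\mathbb E_xQ^2=(\operatorname{tr}M_p-1)^2+2\|M_p\|_F^2$. By (E1) and (H2), it is likely that
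$$\operatorname{tr}M_p=1\pm O(\eta),\qquad\|M_p\|_F=O(\eta).\tag{7}$$

Applying (H2) to the squared norms in (E3) and (E4) shows that the corresponding linear maps of $(x,y)$ likely have Frobenius norm $O(\eta)$. Let $u_j,v_j$ be the columns of $L_p,L_q$. Let $L^S$ have column $v_j$ for $j\in S$ and column $u_j$ otherwise, and put $M^S=L^S(L^S)^T$. Then $L_px+L_qy=L^Sx^S+L^{S^c}y^S$. Also, $x*y$ is the image of $(x,y)$ under a matrix with orthonormal rows. Using
$$\|LL^T-L'L'^T\|_{\rm tr}\le(\|L\|_F+\|L'\|_F)\|L-L'\|_F,$$
we conclude that the following are likely:
$$\|M_{p^S}-M^S\|_{\rm tr}=O(\eta),\qquad\|M_{q^S}-M^{S^c}\|_{\rm tr}=O(\eta),\tag{8}$$
$$\|M_{p*q}-(M_p+M_q)/2\|_{\rm tr}=O(\eta).\tag{9}$$

**Step 3: The potential concentrates.** Fix $\mu>0$, and fix $p,q$ that both satisfy (7). By (4), changing whether $j\in S$ changes $\phi_\mu(M^S)$ by at most $\|u_j\|^2+\|v_j\|^2$. The numbers $\|u_j\|^2$ form the diagonal of $L_p^TL_p$, so $\sum_j\|u_j\|^4\le\|M_p\|_F^2$, and similarly for the $v_j$. The Efron-Stein inequality gives
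$$\operatorname{Var}_S\,\phi_\mu(M^S)\le\|M_p\|_F^2+\|M_q\|_F^2=O(\eta^2).$$

Since $S$ and $S^c$ have the same distribution, $\phi_\mu(M^S)$ and $\phi_\mu(M^{S^c})$ likely differ by $O(\eta)$. Averaging over $p,q$ and using (8), the same holds for $\phi_\mu(M_{p^S})$ and $\phi_\mu(M_{q^S})$. These last two variables are *independent* copies of $\phi_\mu(M_p)$.

For independent copies $A,A'$ of a real random variable, $\Pr[|A-\operatorname{med}A|>t]\le2\Pr[|A-A'|>t]$. Let $f(\mu)$ be a median of $\phi_\mu(M_p)$. For each fixed $\mu$, with constants independent of $\mu$, it is therefore likely that
$$\phi_\mu(M_p)=f(\mu)\pm O(\eta).\tag{10}$$

**Step 4: Choosing a scale.** Let $\mu_t=2^t/(16m)$ for $0\le t\le T$. Since $F_p(x)$ lies in the range of $\Phi$, combining (6), Lemma 2 and (10) gives $f(\mu_0)\le1/4+O(\eta)$.

At the other end, $\mu_T\ge1$, and every $M$ satisfies $\phi_\mu(M)\ge\operatorname{tr}M-\|M\|_F^2/\mu$. So (7) and (10) give $f(\mu_T)\ge1-O(\eta)$. For large $\Lambda$,
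$$f(\mu_T)-f(\mu_0)\ge\frac12>\sum_{t=1}^T\Big(\frac1{4T}+\frac{2^{-t}}4\Big).$$
Hence for some $t\in[T]$, the scale $\mu=\mu_t$ has gap $\Delta=f(\mu)-f(\mu/2)\ge\frac1{4T}+\frac{2^{-t}}4$. In particular,
$$\Delta\ge\frac{\Lambda\eta}4\qquad\text{and}\qquad\mu\Delta\ge\frac1{64m}.\tag{11}$$
This $\mu$ depends only on the seed.

**Step 5: Disjoint vectors have overlapping images.** By (4), (9), and (10) applied to $p*q$ at scale $\mu/2$, it is likely that
$$\phi_\mu(M_p+M_q)=2\phi_{\mu/2}\Big(\frac{M_p+M_q}2\Big)=2f(\mu/2)\pm O(\eta).$$
It is also likely that $\phi_\mu(M_p)+\phi_\mu(M_q)=2f(\mu)\pm O(\eta)$. The difference is $2\Delta\pm O(\eta)$, which is at least $\Delta$ for large $\Lambda$.

Let $Z=L_p^TL_q$ and $\nu=\nu_\mu(Z)$. Lemma 3 gives $\nu^2\ge\mu\Delta/2$. By (11), it is therefore likely that
$$\nu^2\ge\frac{\Lambda\eta\mu}8\qquad\text{and}\qquad\nu^2\ge\frac1{128m}.\tag{12}$$

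**Step 6: The overlap appears in the estimate.** Let $\mathcal E$ be the event that (E5) holds and that (E1) and (6) hold for both $(p,x)$ and $(q,y)$. Fix $p,q$ such that (12) holds and $\Pr_{x,y}[\mathcal E]>1-10^{-4}$. With $r=F_p(x)-L_px$ and $r'=F_q(y)-L_qy$,
$$\langle F_p(x),F_q(y)\rangle=x^TZy+\big\langle(r/\eta,\ L_px),\ (\eta F_q(y),\ r')\big\rangle.$$

The first concatenated vector depends only on $x$, and on $\mathcal E$ it has norm $O(1)$. The second depends only on $y$, and on $\mathcal E$ it has norm $O(\eta)$. Replace each by zero wherever it exceeds its bound, and rescale. This gives maps $U,V$ as in Lemma 4 with $\tau=O(\eta)$, such that on $\mathcal E$,
$$\langle F_p(x),F_q(y)\rangle=x^TZy+\langle U(x),V(y)\rangle.$$

For large $\Lambda$, (12) gives $\nu^2\ge700\tau\mu$. By Lemma 4, some $(x,y)\in\mathcal E$ has $|\langle F_p(x),F_q(y)\rangle|\ge10^{-4}\nu$. By (E5) this quantity is $O(\sigma)$, and by (12) we have $\nu\ge1/\sqrt{128m}$. Hence $\sigma\ge c/\sqrt m$. ∎
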